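# WEIGHTED VOTES GENERATE THE TAIL FIELD OF THE FREE ISING MODEL WITH BOUNDED COUPLINGS ON ANY TREE

Claude

*Autonomous unpublished manuscript*

A uniform random spin is broadcast from the root of a locally finite tree. Each edge reverses it independently, with a probability that is less than 1/2 and bounded away from 0. Evans, Kenyon, Peres and Schulman found that a vote of the distant spins, weighted by an electrical current, retains information on the root up to the optimal noise threshold. We ask whether such votes miss anything that is visible from infinity, and prove that they do not: the limiting weighted votes of the subtrees generate the entire tail field. This follows from an estimate that is uniform over trees. If each subtree below a cutset reports only its vote, the fraction of information lost is at most a constant times a power of the fraction of electrical energy dissipated at and below the cutset. The same method classifies all symmetric solutions, homogeneous or not, of the distributional belief propagation equations on the tree. They correspond bijectively to the solutions of the series–parallel recursion, and are determined by their second moments. Uniqueness of the nontrivial homogeneous solution for regular and Galton–Watson trees is due to Yu and Polyanskiy.

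*AMS subject classifications.* Primary 60K35; secondary 82B20, 94A15.

*Key words and phrases.* Broadcasting, Ising model, tail field, weighted majority, electrical network, belief propagation.

## 1. Introduction

Let $T$ be a locally finite tree with root $\rho$. Give the root a uniform spin $\sigma_\rho\in\{\pm1\}$. Every other vertex $v$ copies the spin of its parent, except that with probability $\varepsilon_v$, independently of all else, it takes the opposite spin. The resulting law is the free Gibbs state of the ferromagnetic Ising model on $T$. Put $\theta_v=1-2\varepsilon_v$. **Throughout the paper we assume that**

$$0<\theta_v\le\theta<1\qquad\text{for all }v\ne\rho.\tag{1}$$

This covers every constant error probability in $(0,1/2)$. Nothing is assumed about the degrees or the growth of $T$.

Write $v\to w$ if $w$ is a child of $v$, $T(v)$ for the subtree rooted at $v$, and $T_n$ for the $n$th level. Let $\Theta_v$ be the product of the $\theta_u$ along the path from $\rho$ to $v$, with $\Theta_\rho=1$. Following Evans, Kenyon, Peres and Schulman [5], give the edge above $v$ the resistance $R(v)=(1-\theta_v^2)\Theta_v^{-2}$.

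If $T$ is finite, its *boundary* is the set $W$ of leaves, and $\mathscr B_v$ is the field generated by the spins on $W\cap T(v)$. If $T$ is infinite, its boundary is at infinity, and $\mathscr B_v$ is the tail field of the spins in $T(v)$. Let $\mathscr R_v$ be the effective resistance in $T(v)$ from $v$ to the boundary, and set

$$\mathscr B=\mathscr B_\rho,\qquad \mathscr R=\mathscr R_\rho,\qquad \lambda_v=(1+\Theta_v^2\mathscr R_v)^{-1}.$$

When $\mathscr R<\infty$, let $\mu(v)$ be the current through $v$ in the unit current flow from $\rho$ to the boundary. When $\mathscr R=\infty$, let $\mu\equiv0$. The *vote* of $T(v)$ is

$$S_v=\sum_{w\in W\cap T(v)}\frac{\mu(w)\sigma_w}{\Theta_w}\qquad\text{or}\qquad S_v=\lim_{n\to\infty}\sum_{w\in T_n\cap T(v)}\frac{\mu(w)\sigma_w}{\Theta_w},\tag{2}$$

according as $T$ is finite or infinite. The limit is that of an $L^2$-bounded martingale.

It was shown in [5] that reconstruction of $\sigma_\rho$ from the root vote has the same noise threshold as reconstruction from all the boundary spins. A single vote can discard information, but every subtree can hold a vote of its own. Do these linear statistics, taken together, miss anything that can be seen from infinity?

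**THEOREM 1.1.** *Let $T$ be an infinite locally finite tree satisfying* (1). *Up to null sets, the tail field of the spins is the field generated by the votes $\{S_v:v\in T\}$.*

Since $S_v=\sum_{v\to w}S_w$, the votes form a random signed flow. The extremal components of the free state are its conditional laws given the tail, so they are labelled by this flow.

Theorem 1.1 comes from a quantitative statement. A *cutset* is a finite antichain $\Pi$ that meets every path from $\rho$ to the boundary. A *report* at $v$ is a real $\mathscr B_v$-measurable variable $Y_v$ that changes sign when all spins are reversed. It has *efficiency* $\kappa\in(0,1]$ if

$$\mathbf E\big[\mathbf E(\sigma_v\mid Y_v)^2\big]\ge\kappa\lambda_v.\tag{3}$$

The vote $S_v$ is a report of efficiency 1.

**THEOREM 1.2.** *There are $C,c>0$, depending only on $\theta$ and $\kappa$, with the following property. Let $T$ be a finite or infinite tree satisfying* (1), *with $\mathscr R<\infty$. Let $\Pi$ be a cutset, and let $Y_v$, $v\in\Pi$, be reports of efficiency $\kappa$. Then*

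$$\mathbf E\Big[\big(\mathbf E(\sigma_\rho\mid\mathscr B)-\mathbf E(\sigma_\rho\mid Y_v,\,v\in\Pi)\big)^2\Big]\le\frac{C\,\eta(\Pi)^c}{1+\mathscr R},\qquad\text{where }\ \eta(\Pi)=\frac{\sum_{v\in\Pi}\mathbf ES_v^2}{\mathbf ES_\rho^2}.\tag{4}$$

As $\mathbf E[\mathbf E(\sigma_\rho\mid\mathscr B)^2]\ge1/(1+\mathscr R)$, this bounds the *relative* loss. For $\Pi\ne\{\rho\}$, the quantity $\eta(\Pi)$ is controlled by the energy dissipated at and below $\Pi$:

$$\eta(\Pi)\le\frac1{(1-\theta^2)(1+\mathscr R)}\sum_{v\in\Pi}\ \sum_{u\in T(v)}R(u)\mu(u)^2.\tag{5}$$

In particular, $\eta(T_k)\to0$ on an infinite tree with $\mathscr R<\infty$.

The electrical network also describes what can be learned from *partial* observation at infinity. Call a symmetric random variable in $[-1,1]$ a *message*. For independent messages $Z_1,\dots,Z_d$ bounded away from $\pm1$, put

$$A=\tfrac12\Big[\prod_i(1+Z_i)+\prod_i(1-Z_i)\Big],\qquad B=\tfrac12\Big[\prod_i(1+Z_i)-\prod_i(1-Z_i)\Big],$$

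and define the law of the *merged* message by

$$\mathbf E\,\phi(Z_1*\dots*Z_d)=\mathbf E\,[A\,\phi(B/A)].\tag{6}$$

This is Bayes' rule. If the $Z_i$ have the laws of the posterior means of a uniform spin given conditionally independent observations, then (6) is the law of its posterior mean given all of them. The *distributional belief propagation equations*, or cavity equations, are

$$Z_v\overset{\rm law}=\mathop{*}_{v\to w}\ \theta_wZ_w .\tag{7}$$

With $\omega(q)=q/(1-q)$, the series and parallel laws for the network take the form

$$\omega(\ell_v)=\sum_{v\to w}\omega(\theta_w^2\ell_w).\tag{8}$$

For infinite $T$, let $\mathscr Z$ be the set of families of message laws satisfying (7) at every vertex. Let $\mathscr L$ be the set of $\ell\in[0,1)^T$ satisfying (8) at every vertex. Empty merges and sums are 0. The laws of $\mathbf E(\sigma_v\mid\mathscr B_v)$ form one element of $\mathscr Z$, and $\lambda$ is one element of $\mathscr L$.

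**THEOREM 1.3.** *Let $T$ be an infinite locally finite tree satisfying* (1). *For $\ell\in\mathscr L$, place the messages $\pm\sqrt{\ell_v}$ on $T_n$ and apply* (7) *towards the root. As $n\to\infty$, the message at each vertex converges in law. The resulting map $\Gamma:\mathscr L\to\mathscr Z$ is a bijection, and $Z=\Gamma\ell$ satisfies $\ell_v\le\mathbf EZ_v^2\le2\ell_v$.*

*If $Z,Z'\in\mathscr Z$ satisfy $\mathbf EZ_v^2\le\mathbf EZ_v'^2$ for all $v$, then $\mathbf E\phi(Z_v)\le\mathbf E\phi(Z'_v)$ for all $v$ and all continuous convex $\phi$. In particular, an element of $\mathscr Z$ is determined by its second moments.*

The proofs track the sensitivity of the root posterior to additional noise on each edge. An infinitesimal form of the stringy tree comparison of [5] shows that these sensitivities form a flow that can only leak on its way down. We show that the leak at a vertex is at least a fixed power of the drop there in an electrical quantity. These factors telescope along paths, so no regularity of the tree is needed.

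*Symmetric trees.* Suppose that the number of children of a vertex depends only on its level, and that $\theta_v\equiv\theta$. Then the votes are normalized counts of spins, and only their winners matter.

**THEOREM 1.4.** *On an infinite spherically symmetric tree with $\theta_v\equiv\theta\in(0,1)$, the reports $\operatorname{sgn}S_v$ have efficiency $1/24$. They generate the tail field up to null sets.*

On the $b$-ary tree with $b\theta^2>1$ we have $\eta(T_k)=(b\theta^2)^{-k}$. Thus the winners at level $k$ are optimal up to an error exponentially small in $k$, throughout the reconstruction phase. On the same tree, the solutions of (8) that depend only on the level $k$ are

$$\frac1{\ell_k}=\frac{(b-1)\theta^2}{b\theta^2-1}+t\,(b\theta^2)^k,\qquad t\in[0,\infty].$$

By Theorem 1.3, the infinite backward orbits of the map $Z\mapsto(\theta Z)^{*b}$ therefore form exactly a one-parameter family. Its endpoints are the two fixed points.

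*Organization.* Section 2 reviews earlier work. In Section 3 we set up the electrical quantities and deduce Theorem 1.1 from Theorem 1.2. Section 4 contains tools for handling messages. Theorems 1.2, 1.3 and 1.4 are proved in Sections 5, 6 and 7. Section 8 lists some questions.

## 2. Background

**2.1. Thresholds.** On regular trees, the limit $S_\rho$ goes back to Kesten and Stigum [10]. Kamae used it to show that the free state need not be extremal; see [8]. Bleher, Ruiz and Zagrebnov [4] proved that the resulting threshold is exact, and the threshold for general trees was found in [5]. Pemantle and Peres [18] proved that, for bounded couplings, the tail is trivial precisely when $\mathscr R=\infty$. Their criterion is the degenerate case of Theorem 1.1. The extremal decomposition on regular trees at low temperature is studied in [6].

**2.2. Uniqueness for the cavity equation.** Janson and Mossel [9] determined the threshold for reconstruction from noisy boundary spins. Mossel, Neeman and Sly [15] conjectured that on regular and Galton–Watson trees such noise does not change the limiting accuracy, and proved this for large $b\theta^2$. The range was enlarged in [2].

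Yu and Polyanskiy [20] proved the conjecture, and theirs is the closest earlier work. They showed that the homogeneous cavity equation has at most one nontrivial fixed point, which attracts every nontrivial initial law when it exists. Their results extend to trees assembled from i.i.d. finite pieces. For regular trees, Theorem 1.1 and the last assertion of Theorem 1.4 can be deduced from their theorem.

The idea of obtaining contraction from a strict form of the stringy tree comparison is due to [20]. The contraction there is strict but not multiplicative, and it concerns one operator applied repeatedly. An arbitrary tree has no such operator and may be almost critical at every depth. We therefore need a quantitative gain at each vertex.

Theorem 1.3 has a loose analogue in Mselati's classification [17] of the positive solutions of $\Delta u=u^2$, which suggested looking for it.

**2.3. Comparison of channels.** The bound $\mathbf EZ_v^2\le2\lambda_v$ in (13) below follows from the information-percolation inequality [1, 19] and Lyons' estimate [12]. We prove a refinement of it. The test functions of Section 4.2 are those of the "less noisy" order on channels, which was applied to broadcasting in [7], together with the extremality of the binary symmetric channel used in Section 6. The bound (17) is a version of the fact that external fields reduce influences on a tree ([3], Lemma 4.1).

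## 3. Electrical profiles and proof of Theorem 1.1

Let $F$ be a finite rooted tree whose set of leaves, called *terminals*, is $\Pi$. A *profile* on $F$ is a family $\ell_v\in(0,1]$ that satisfies (8) at each nonterminal vertex. When a solution of (8) has zeros, we delete the vertices where it vanishes. The messages at those vertices will always be 0, so the deletion does not affect (7).

Join each terminal $v$ to ground by the resistance $\Theta_v^{-2}(1/\ell_v-1)$. By (8), the same expression gives the effective resistance from any vertex $v$ down to ground. The branch that leaves $v$ through its child $w$ has conductance $\Theta_v^2\,\omega(\theta_w^2\ell_w)$. The unit current flow $\mu$ and a quantity $G$ are given by

$$\mu(\rho)=1,\qquad\mu(w)=\mu(v)\frac{\omega(\theta_w^2\ell_w)}{\omega(\ell_v)}\quad(v\to w),\qquad G_v=\frac{\mu(v)}{\Theta_v^2\ell_v}.\tag{9}$$

The voltage at a nonterminal vertex is $U_v=\mu(v)/(\Theta_v^2\omega(\ell_v))$. For $v\to w$,

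$$G_v=U_v\big(1+\omega(\ell_v)\big),\qquad G_w=U_v\big(1+\omega(\theta_w^2\ell_w)\big).\tag{10}$$

Hence $U_v\le G_w\le G_v$. Thomson's principle ([13], Chapter 2) reads

$$\frac1{\ell_\rho}=1+\min_f\Big[\sum_{v\ne\rho}R(v)f(v)^2+\sum_{v\in\Pi}\frac{f(v)^2}{\Theta_v^2}\Big(\frac1{\ell_v}-1\Big)\Big].\tag{11}$$

The minimum is over unit flows from $\rho$ to $\Pi$, and is attained at $\mu$.

For $\ell=\lambda$, the flow (9) is the current flow of the Introduction. The identity $\mathbf E\sigma_w\sigma_{w'}=\Theta_w\Theta_{w'}/\Theta_{w\wedge w'}^2$ gives, as in Lemma 5.1 of [5], for $\mu(v)>0$,

$$\mathbf E\sigma_vS_v=\frac{\mu(v)}{\Theta_v},\qquad \mathbf ES_v^2=\frac{\mu(v)^2}{\Theta_v^2}+\sum_{u\in T(v)\setminus\{v\}}R(u)\mu(u)^2=\mu(v)G_v.\tag{12}$$

This implies (5), since $R(v)\ge(1-\theta^2)\Theta_v^{-2}$. It also shows that $(\mathbf E\sigma_vS_v)^2/\mathbf ES_v^2=\lambda_v$, so $S_v$ has efficiency 1 by the Cauchy–Schwarz inequality.

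For the rest of this section let $Z_v=\mathbf E(\sigma_v\mid\mathscr B_v)$. Then

$$\lambda_v\le\mathbf EZ_v^2\le2\lambda_v.\tag{13}$$

For finite trees this is a case of Lemma 4.1. For infinite trees, truncate at level $n$ and use backward martingale convergence.

Given a cutset $\Pi$, let $V$ be the finite set of vertices that are not strict descendants of a vertex of $\Pi$. Then

$$\mathbf P(\sigma_V=s\mid\mathscr B)\ \propto\ \mathbf P(\sigma_V=s)\prod_{v\in\Pi}(1+s_vZ_v).\tag{14}$$

For finite $T$ this is Bayes' rule. For infinite $T$, condition on the spins beyond level $n$ and let $n\to\infty$. The normalizing constant stays bounded below because every $s$ has positive probability.

**PROOF OF THEOREM 1.1.** We prove more: *any* family of reports $\{Y_v:v\in T\}$ with a common efficiency $\kappa$ generates the tail. Let $\mathscr Y$ be the completed field that they generate. It is contained in $\mathscr B$ up to null sets.

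If $\lambda_u=0$, then $Z_u=0$ by (13). If $\lambda_u>0$, apply Theorem 1.2 and (5) to the tree $T(u)$ and its levels. This is legitimate because $\lambda_v$ depends only on $T(v)$. It shows that $Z_u$ is an $L^2$ limit of $\mathscr Y$-measurable variables. So every $Z_u$ is $\mathscr Y$-measurable.

By (14) with $\Pi=T_k$, the variable $\mathbf E(\phi\mid\mathscr B)$ is $\mathscr Y$-measurable whenever $\phi$ depends on finitely many spins. Such $\phi$ are dense in $L^2$, so $\mathscr B\subset\mathscr Y$. $\square$

One consequence is that boundary noise costs nothing in the limit, even if it grows with the depth.

**COROLLARY 3.1.** *Let $T$ be infinite and satisfy* (1). *Obtain $\tilde\sigma_v$ by multiplying $\sigma_v$ by an independent sign of mean $s_v>0$. Suppose that $\sum_{v\in T_n}\mu(v)^2/(\Theta_vs_v)^2\to0$, as happens when $s_v$ is constant. Then $\mathbf E(\sigma_\rho\mid\tilde\sigma_{T_n})\to\mathbf E(\sigma_\rho\mid\mathscr B)$ in $L^2$.*

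**PROOF.** Replacing $\sigma_w$ by $\tilde\sigma_w/s_w$ in (2) changes the $n$th sum by a variable that tends to 0 in $L^2$. By Theorem 1.1, $Z_\rho$ is an $L^2$ limit of bounded continuous functions of finitely many votes. Hence there are functions $\phi_n$ of $\tilde\sigma_{T_n}$ with $\phi_n\to Z_\rho$ in $L^2$. Also $\mathbf E(\sigma_\rho\mid\sigma_{T_n})\to Z_\rho$. The orthogonal projection of the latter variable onto the functions of $\tilde\sigma_{T_n}$ is $\mathbf E(\sigma_\rho\mid\tilde\sigma_{T_n})$, and it is at least as close to that variable as $\phi_n$ is. $\square$

## 4. Tools: messages and test functions

Write $q(Z)=\mathbf EZ^2$ and $x\oplus y=(x+y)/(1+xy)$. Merging is commutative and associative. For two messages, (6) has $A=1+ZZ'$ and $B/A=Z\oplus Z'$. We use repeatedly the identity

$$1-(x\oplus y)^2=\frac{(1-x^2)(1-y^2)}{(1+xy)^2}.$$

**4.1. Second moments.** Averaging over signs gives

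$$1-q(Z*Z')=\mathbf E\,\frac{(1-Z^2)(1-Z'^2)}{1-Z^2Z'^2}.$$

The integrand is concave in each of $Z^2$ and $Z'^2$, and its denominator is at most 1. So, with $q=q(Z)$ and $q'=q(Z')$,

$$\frac{q+q'-2qq'}{1-qq'}\le q(Z*Z')\le q+q'-qq'.\tag{15}$$

The left inequality says that $\omega(q(Z*Z'))\ge\omega(q)+\omega(q')$.

**LEMMA 4.1.** *Let $\ell$ be a profile on $F$, and let the messages $Z_v$ satisfy* (7) *at all nonterminal vertices.*

(i) *If $0<\kappa\le1$ and $q(Z_v)\ge\kappa\ell_v$ on $\Pi$, then this holds on all of $F$.*

(ii) *Let $0\le g_v\le G_v$ on $\Pi$, and extend $g$ to $F$ by $\mu(v)g_v=\sum_{v\to w}\mu(w)g_w$. If $q(Z_v)\le\ell_v(2-g_v/G_v)$ on $\Pi$, then this holds on all of $F$. In particular, the bound $q(Z_v)\le2\ell_v$ passes from $\Pi$ to $F$.*

**PROOF.** (i) Define the increasing function $m$ by $\omega(m(q_1,\dots,q_d))=\sum\omega(q_i)$. Then

$$\frac1{m(q_1,\dots,q_d)}=\min_{\sum t_i=1}\Big[\sum_{i\ne j}t_it_j+\sum_i\frac{t_i^2}{q_i}\Big],$$

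with nonnegative minimizers. Hence $m(\kappa q_1,\dots,\kappa q_d)\ge\kappa\,m(q_1,\dots,q_d)$. Now use (15) and induct from the terminals.

(ii) Fix $v$ and assume the bound at its children. For a nonempty set $I$ of children, let $Z_I$ be the merge of the $\theta_wZ_w$, $w\in I$, and put

$$\omega_I=\sum_{w\in I}\omega(\theta_w^2\ell_w),\quad \ell_I=\frac{\omega_I}{1+\omega_I},\quad G_I=U_v(1+\omega_I),\quad g_I=\frac{\sum_{w\in I}\mu(w)g_w}{\sum_{w\in I}\mu(w)}\le G_I .$$

We claim that $q(Z_I)\le\ell_I(2-g_I/G_I)$. By (10), this holds for singletons, and for the set of all children it is the desired bound at $v$. It suffices to pass from disjoint sets $I_1,I_2$ to their union $I$. We abbreviate the subscript $I_j$ to $j$.

Put $r_j=G_j/G_I$, $s_j=1-r_j$ and $t_j=1-g_j/G_j\in[0,1]$. Then $s_1=\ell_2r_2$, $s_2=\ell_1r_1$ and $s_1+s_2=\ell_I\le1$. The required bound is

$$q(Z_I)\le\sum_{j=1}^2\ell_jr_j\big(2-r_j(1-t_j)\big),$$

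and the hypothesis is $q(Z_j)\le p_j:=\ell_j(1+t_j)$. The right side increases with $t_j$, and $q(Z_j)\le1$. We may therefore decrease $t_j$, if necessary, to arrange that $p_j\le1$. Then (15) gives $q(Z_I)\le p_1+p_2-p_1p_2$. Moreover,

$$p_j-\ell_jr_j\big(2-r_j(1-t_j)\big)=\ell_js_j\big[s_j+t_j(2-s_j)\big].$$

After division by $\ell_1\ell_2$, it remains to check that

$$r_2\big[s_1+t_1(2-s_1)\big]+r_1\big[s_2+t_2(2-s_2)\big]\le(1+t_1)(1+t_2).$$

Both sides are affine in each $t_j$, so we check the corners of $[0,1]^2$. At $(0,0)$ the left side is at most $s_1+s_2\le1$. At $(1,0)$ it is $2r_2+r_1s_2\le2$, and similarly at $(0,1)$. At $(1,1)$ it is at most 4. $\square$

**4.2. Test functions.** Let $\Psi$ be the class of even functions $\psi$ on $[-1,1]$ such that

$$\psi''(z)=\int(1+mz)^{-3}\,\alpha(dm)$$

for a finite symmetric measure $\alpha$ on $[-\theta,\theta]$. The Taylor coefficients of $\psi$ determine $\alpha$. Put

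$$\|\psi\|=\int(1-m^2)^{-2}\alpha(dm),\qquad K=(1-\theta)^{-3}.$$

The class $\Psi$ contains $z^2/(1-m^2z^2)$ for $|m|\le\theta$. Expanding in $m$ shows that the numbers $\mathbf E\psi(Z)$, $\psi\in\Psi$, determine the law of a message $Z$.

For an even $C^2$ function $\psi$ on $(-1,1)$, let $f(x,y)=(1+xy)\psi(x\oplus y)$ and $\chi(z)=z\psi'(z)-\psi(z)$. Thus $\mathbf E\psi(Z*Z')=\mathbf Ef(Z,Z')$. With $z=x\oplus y$, differentiation gives

$$f_x=\psi'(z)-y\chi(z),\qquad f_{xx}=\frac{(1-y^2)^2}{(1+xy)^3}\,\psi''(z).\tag{16}$$

**LEMMA 4.2.** *Let $\psi\in\Psi$.*

(i) *The function $\psi$ is a nondecreasing convex function of $z^2$, and $\psi''(0)\le\|\psi\|$. On $[-1,1]$,*

$$\psi''(0)\le\psi''(z)\le K\psi''(0),\qquad 0\le\psi(z)-\psi(0)-\tfrac12\psi''(0)z^2\le K\psi''(0)z^4 .$$

(ii) *Let $Y$ be a message bounded away from $\pm1$, and let $0<s\le\theta$. Then $\tilde\psi(z)=\mathbf Ef(sz,Y)$ belongs to $\Psi$, and $\|\tilde\psi\|\le s^2\|\psi\|$.*

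**PROOF.** (i) By the symmetry of $\alpha$, the function $\psi''$ is a power series in $z^2$ with nonnegative coefficients. Their sum is $\psi''(1)\le K\psi''(0)$, and $\psi''(0)$ is the mass of $\alpha$.

(ii) The function $\tilde\psi$ is even. Since $(1+xy)(1+m(x\oplus y))=(1+my)(1+x(m\oplus y))$, formula (16) gives

$$\tilde\psi''(z)=s^2\,\mathbf E\int\frac{(1-Y^2)^2}{(1+mY)^3}\,\big(1+s(m\oplus Y)z\big)^{-3}\alpha(dm).$$

This has the required form. Finally,

$$\big(1-s^2(m\oplus Y)^2\big)^{-2}\le\frac{(1+mY)^4}{(1-m^2)^2(1-Y^2)^2},$$

so $\|\tilde\psi\|\le s^2\int\mathbf E(1+mY)\,(1-m^2)^{-2}\alpha(dm)=s^2\|\psi\|$. $\square$

Now suppose that messages satisfy (7) at the nonterminal vertices of $F$, and fix $\psi\in\Psi$. Set $\psi_\rho=\psi$. For $v\to w$, obtain $\psi_w$ from $\psi_v$ by Lemma 4.2(ii), with $s=\theta_w$ and with $Y$ the merge of the $\theta_uZ_u$ over the siblings $u$ of $w$.

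The function $\psi_v$ does not depend on the messages at or below $v$. If the message at $v$ is replaced by $Z$ and the messages above it are recomputed, then $\mathbf E\psi(Z_\rho)$ becomes $\mathbf E\psi_v(Z)$. Define the *sensitivity* at $v$ by

$$\nu(v)=\mathbf E[Z_v\psi_v'(Z_v)].$$

For $v\ne\rho$, this is the derivative of $\mathbf E\psi(Z_\rho)$ with respect to $\log\theta_v$. Lemma 4.2 yields

$$\psi_v''(0)\le\Theta_v^2\|\psi\|,\qquad \psi_v''(0)\,q(Z_v)\le\nu(v)\le K\psi_v''(0)\,q(Z_v).\tag{17}$$

## 5. The leaking flow: Proof of Theorem 1.2

The main step concerns a single vertex. Its constant does not depend on the degree.

**LEMMA 5.1.** *There is $a=a(\theta)>0$ with the following property. Let $\psi\in\Psi$, and let $Z_1,\dots,Z_d$ be independent messages in $[-\theta,\theta]$. Put $q_i=q(Z_i)$ and $X=\sum q_i$. Regard $\Phi=A\psi(B/A)$ as a function of $Z_1,\dots,Z_d$, and let*

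$$\nu_0=\mathbf E[B\psi'(B/A)],\qquad\nu_i=\mathbf E[Z_i\,\partial_i\Phi].$$

*Then $\nu_0\ge\sum_{i=1}^d\nu_i\big(1+a(X-q_i)\big)$.*

**PROOF.** *Step 1: an identity for the leak.* In this step $\psi$ may be any even convex $C^2$ function on $(-1,1)$. Let $D=\nu_0-\sum_{i\ge1}\nu_i$. If $d=1$, then $D=0$.

Otherwise, split the indices into nonempty sets $I,J$. Let $Z_I,Z_J$ be independent with the corresponding merged laws. The functions $\psi_I(x)=\mathbf Ef(x,Z_J)$ and $\psi_J(y)=\mathbf Ef(Z_I,y)$ are even and convex, by (16). Let $D_I$ be the leak for $\psi_I$ and the messages indexed by $I$, and define $D_J$ likewise. By associativity, $\nu_i$ for $i\in I$ is the same whether it is computed from $\psi$ or from $\psi_I$, and similarly for $J$.

By (16), with $z=x\oplus y$,

$$(1+xy)\,z\psi'(z)-xf_x-yf_y=2xy\chi(z).$$

Consequently,

$$D=D_I+D_J+2\,\mathbf E\big[Z_IZ_J\,\chi(Z_I\oplus Z_J)\big].$$

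For $x,y\ge0$ put $z_\pm=x\oplus(\pm y)$. The average of $2xy\chi(x\oplus y)$ over the signs of $x$ and $y$ is $xy[\chi(z_+)-\chi(z_-)]$. The function $\chi$ is even with $\chi'(z)=z\psi''(z)$, and

$$z_+^2-z_-^2=\frac{4xy(1-x^2)(1-y^2)}{(1-x^2y^2)^2}.$$

So the average is at least $2(\inf\psi'')\,x^2(1-x^2)\,y^2(1-y^2)$. Induction on $d$ shows first that $D\ge0$, and then that

$$D\ge2(\inf\psi'')\,H_IH_J,\qquad\text{where }H_I=\mathbf E[Z_I^2(1-Z_I^2)].\tag{18}$$

*Step 2: an upper bound for $\nu_i$.* Return to $\psi\in\Psi$. We may assume that $\psi''(0)=1$, so that $1\le\psi''\le K$. Let $Y$ be the merge of the $Z_j$, $j\ne i$. Since $A^2-B^2$ is the product of the factors $1-Z_j^2$,

$$\mathbf E(1-Y^2)^2\le\mathbf E\sqrt{1-Y^2}=\prod_{j\ne i}\mathbf E\sqrt{1-Z_j^2}\le e^{-(X-q_i)/2}\le2e^{-X/2}.$$

By (16), the even function $x\mapsto\mathbf Ef(x,Y)$ has second derivative between 0 and $2K^2e^{-X/2}$ on $[-\theta,\theta]$. Hence

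$$0\le\nu_i\le2K^2q_ie^{-X/2}.\tag{19}$$

Put $P=\sum_{i\ne j}q_iq_j\le X^2$. Since $X^2e^{-X/2}\le3$, we obtain $\sum\nu_i(X-q_i)\le6K^2\min(P,1)$. It now suffices to bound $D$ below by a positive multiple of $\min(P,1)$.

*Step 3: large $X$.* By (15), $\nu_0\ge q(Z_1*\dots*Z_d)\ge X/(1+X)$. Together with (19), this gives $X_0=X_0(\theta)$ such that $D\ge1/2$ whenever $X\ge X_0$.

*Step 4: $X\le X_0$.* We may assume that $P>0$. Write $X_I=\sum_{i\in I}q_i$. For a uniformly random split, $X_IX_J$ has mean $P/4$. Fix a split with $X_IX_J\ge P/4$.

Let $A,B$ now refer to the messages in $I$. Put $p=\prod_{i\in I}(1-Z_i^2)$, $h_i=\operatorname{artanh}Z_i$ and $h=\sum_{i\in I}h_i$. Then

$$A=\sqrt p\cosh h,\qquad B=\sqrt p\sinh h,\qquad H_I=\mathbf E[pB^2/A^3].$$

The variable $B$ is the sum of the orthogonal monomials $\prod_{i\in S}Z_i$ over the subsets $S\subset I$ of odd size. So $\mathbf EB^2\ge X_I$, and by the Cauchy–Schwarz inequality,

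$$X_I^2\le H_I\,\mathbf E[B^2A^3/p]\le H_I\,\mathbf E[\sinh^2h\cosh^3h]\le H_I\,\mathbf E[\cosh5h-1].$$

Choose $L=L(\theta)$ such that $\cosh(5\operatorname{artanh}z)\le1+Lz^2$ for $|z|\le\theta$. By independence and symmetry,

$$\mathbf E\cosh5h=\prod_{i\in I}\mathbf E\cosh5h_i\le e^{LX_I}\le1+Le^{LX_0}X_I .$$

Thus $H_I\ge X_I/(Le^{LX_0})$, and likewise for $J$. Now (18) gives $D\ge P/(2L^2e^{2LX_0})$. $\square$

From now on, $c_0=\min\{1,\,a\kappa(1-\theta^2)\}$.

**PROPOSITION 5.2.** *Let $\ell$ be a profile on $F$. Suppose that messages satisfy* (7) *at the nonterminal vertices, and that $q(Z_v)\ge\kappa\ell_v$ on $\Pi$. For every $\psi\in\Psi$,*

$$\sum_{v\in\Pi}\nu(v)\,G_v^{-c_0}\le\nu(\rho)\,G_\rho^{-c_0}.$$

**PROOF.** At a nonterminal vertex $v$, apply Lemma 5.1 to $\psi_v$ and the messages $\theta_wZ_w$. The quantities $\nu_0,\nu_i$ become $\nu(v),\nu(w)$. By Lemma 4.1(i), $q_w:=q(\theta_wZ_w)\ge\kappa\theta_w^2\ell_w$. So (10) gives

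$$\frac{G_v}{G_w}\le1+\sum_{v\to u,\ u\ne w}\omega(\theta_u^2\ell_u)\le1+\frac{X-q_w}{\kappa(1-\theta^2)} .$$

Hence $(G_v/G_w)^{c_0}\le1+a(X-q_w)$, and Lemma 5.1 yields $\sum_{v\to w}\nu(w)G_w^{-c_0}\le\nu(v)G_v^{-c_0}$. Iterate from the root. $\square$

Terminals with small $G_v$ therefore have little total sensitivity. The remaining terminals are handled by (17).

**PROPOSITION 5.3.** *Let $\ell$ be a profile on $F$. Suppose that $Z$ and $Z'$ satisfy* (7) *at the nonterminal vertices, and that $q(Z_v),q(Z_v')\in[\kappa\ell_v,2\ell_v]$ on $\Pi$. Put*

$$\Delta_v=|q(Z_v)-q(Z'_v)|+\mathbf EZ_v^4+\mathbf EZ_v'^4\le6\ell_v .$$

*There is $C_0=C_0(\theta,\kappa)$ such that, for all $\psi\in\Psi$ and $\gamma>0$,*

$$|\mathbf E\psi(Z_\rho)-\mathbf E\psi(Z'_\rho)|\le C_0\|\psi\|\Big[\ell_\rho(\gamma\ell_\rho)^{c_0}+\frac1{\gamma^2}\sum_{v\in\Pi}\mu(v)G_v\frac{\Delta_v}{\ell_v}\Big].\tag{20}$$

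**PROOF.** For $t\in[0,1]$, give each terminal $v$ the mixture of the laws of $Z_v$ and $Z_v'$, with weights $1-t$ and $t$. Let $Z^t$ be the resulting solution of (7), and let $\psi_v,\nu(v)$ refer to $Z^t$. The quantity $\mathbf E\psi(Z_\rho^t)$ is affine in each terminal law. By Lemma 4.2(i),

$$\Big|\frac d{dt}\mathbf E\psi(Z^t_\rho)\Big|=\Big|\sum_{v\in\Pi}\big(\mathbf E\psi_v(Z_v')-\mathbf E\psi_v(Z_v)\big)\Big|\le K\sum_{v\in\Pi}\psi_v''(0)\Delta_v .$$

Consider first the terminals with $G_v\le\gamma$. Since $\Delta_v\le6q(Z_v^t)/\kappa$, (17) gives $\psi_v''(0)\Delta_v\le6\nu(v)/\kappa$. By Proposition 5.2, (17) and Lemma 4.1(ii),

$$\sum_{v\in\Pi:\,G_v\le\gamma}\nu(v)\le\nu(\rho)(\gamma/G_\rho)^{c_0}\le2K\|\psi\|\,\ell_\rho(\gamma\ell_\rho)^{c_0}.$$

For a terminal with $G_v>\gamma$, (17) and (9) give

$$\psi_v''(0)\le\|\psi\|\,\frac{\mu(v)}{G_v\ell_v}\le\frac{\|\psi\|}{\gamma^2}\,\frac{\mu(v)G_v}{\ell_v}.$$

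Add these bounds and integrate over $t$. $\square$

**PROOF OF THEOREM 1.2.** Let $F$ consist of the vertices of $\Pi$ with $\lambda_v>0$ and their ancestors, with the profile $\ell=\lambda$. Take the terminal messages $Z_v=\mathbf E(\sigma_v\mid\mathscr B_v)$ and $Z_v'=\mathbf E(\sigma_v\mid Y_v)$. They are symmetric. By (3) and (13),

$$\kappa\lambda_v\le q(Z'_v)\le q(Z_v)\le2\lambda_v,$$

so both vanish at the omitted vertices of $\Pi$.

By (14) and Bayes' rule, $Z_\rho$ and $Z'_\rho$ have the laws of the two conditional expectations in (4). The fields are nested, so the left side of (4) equals $q(Z_\rho)-q(Z_\rho')$. By (12), $\sum_{v\in\Pi}\mu(v)G_v=\eta/\lambda_\rho$, where $\eta=\eta(\Pi)$.

Apply (20) with $\psi(z)=z^2$ and $\gamma=\eta^{1/(2+c_0)}/\lambda_\rho$. The bracket is at most $7\lambda_\rho\eta^{c_0/(2+c_0)}$. This proves (4) with $c=c_0/(2+c_0)$. $\square$

## 6. All solutions of the cavity equations: Proof of Theorem 1.3

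We first show that messages arriving from infinity cannot be rare and strong.

**LEMMA 6.1.** *There is an absolute constant $M$ such that $\mathbf EZ_v^4\le Mq(Z_v)^2$ for every $Z\in\mathscr Z$ and every $v$.*

**PROOF.** For two messages with second moments $q_1,q_2$, we claim that

$$\mathbf E(Z_1*Z_2)^4\le\mathbf EZ_1^4+\mathbf EZ_2^4+C_1q_1q_2\tag{21}$$

with $C_1$ absolute. For $x,y\in[0,1)$, consider the average of $(x\pm y)^4(1\pm xy)^{-3}$ over the two signs. If $xy\ge1/2$, it is at most $1\le4x^2y^2$. If $xy<1/2$, use $(1+u)^{-3}\le1-3u+192u^2$ for $|u|\le1/2$. The term $-3u$ contributes a nonpositive amount, so the average is at most $x^4+y^4+(6+16\cdot192)x^2y^2$. This proves (21).

Let $M=C_1+10$. For $\beta\in[0,1]$, call a message *$\beta$-good* if $\mathbf EZ^4\le Mq(Z)^2+\beta q(Z)$. Every message is 1-good. If $Z$ is $\beta$-good, then $\theta_wZ$ is $\theta^2\beta$-good.

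The merge of two $\beta$-good messages is $\beta$-good. Indeed, let $q$ be its second moment. If $q\ge1/10$, its fourth moment is at most $q\le Mq^2$. Otherwise (15) gives $q_1,q_2\le q<1/10$ and $q\ge q_1+q_2-2q_1q_2$. It follows that $q^2\ge q_1^2+q_2^2+q_1q_2$, so

$$Mq^2+\beta q\ge\sum_{j=1}^2(Mq_j^2+\beta q_j)+(M-2)q_1q_2,$$

and (21) applies.

Starting $n$ levels below $v$, we find that $Z_v$ is $\theta^{2n}$-good for every $n$. $\square$

**PROOF OF THEOREM 1.3.** All constructions below commute with restriction to a subtree $T(u)$. It therefore suffices to verify each assertion at the root.

*Step 1: the map $\Gamma$.* Let $\ell\in\mathscr L$, and let $Z^n$ be the messages obtained from $\pm\sqrt{\ell_v}$ on $T_n$. By (15), $q(Z_v^{n+1})\ge\ell_v$ for $v\in T_n$. Jensen's inequality and Lemma 4.2(i) then give $\mathbf E\phi(Z_v^{n+1})\ge\phi(\sqrt{\ell_v})$ for every $\phi\in\Psi$.

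Replacing the messages on $T_n$ one at a time shows that $\mathbf E\psi(Z^n_\rho)$ is nondecreasing in $n$ for each $\psi\in\Psi$. Since $\Psi$ determines laws, $Z_\rho^n$ converges in law. Equation (7) passes to the limit, so $\Gamma\ell\in\mathscr Z$. Lemma 4.1 gives $\ell_v\le q((\Gamma\ell)_v)\le2\ell_v$.

*Step 2: a map $\Lambda$ in the other direction.* Let $Z\in\mathscr Z$ and write $q_v=q(Z_v)$. Let $\ell^n$ solve (8) above level $n$, with $\ell^n_v=q_v$ on $T_n$. By (15), $\ell_v^{n+1}\le\ell_v^n$ on $T_n$, and hence also above $T_n$. So $\Lambda Z:=\lim\ell^n$ exists and lies in $\mathscr L$. Lemma 4.1 gives $(\Lambda Z)_v\le q_v\le2(\Lambda Z)_v$.

By these bounds, the identities $\Lambda\Gamma=\mathrm{id}$ and $\Gamma\Lambda=\mathrm{id}$ hold at any vertex where the solution of (8) vanishes. So we assume that it is positive at $\rho$, and delete its zeros. The remaining tree has no leaves, and (9) defines $\mu$ and $G$ on all of it.

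*Step 3: a criterion.* Suppose that $\ell\in\mathscr L$ and $Z\in\mathscr Z$ satisfy $\ell_v\le q_v\le2\ell_v$ for all $v$. With $\mu,G$ computed from $\ell$, let

$$\delta_n=\sum_{v\in T_n}\mu(v)G_v\Big(\frac{q_v}{\ell_v}-1\Big).$$

We claim that

$$(\Lambda Z)_\rho=\ell_\rho\quad\Longleftrightarrow\quad\delta_n\to0.\tag{22}$$

Using $\mu$ as a trial flow in (11) for the profile $\ell^n$ gives

$$\frac1{\ell^n_\rho}\le\frac1{\ell_\rho}-\sum_{v\in T_n}\mu(v)G_v\Big(1-\frac{\ell_v}{q_v}\Big)\le\frac1{\ell_\rho}-\frac{\delta_n}2 .$$

This proves the forward implication.

For the converse, consider the network of $\ell$ grounded at level $n$. For $u\to v\in T_n$, treat the edge above $v$ and its grounding resistor as a single edge. This edge dissipates the energy $\mu(v)U_u\le\mu(v)G_v$. Replacing $\ell_v$ by $q_v$ multiplies its conductance by

$$\frac{\omega(\theta_v^2q_v)}{\omega(\theta_v^2\ell_v)}\le1+\frac{q_v/\ell_v-1}{1-\theta^2}.$$

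In the original network, the root voltage and the total energy both equal $1/\omega(\ell_\rho)$. Use the original voltages as a trial function in Dirichlet's principle for the new network. Together with monotonicity, this gives

$$\omega(\ell_\rho)\le\omega(\ell_\rho^n)\le\omega(\ell_\rho)+\frac{\omega(\ell_\rho)^2\,\delta_n}{1-\theta^2},$$

which completes the proof of (22).

*Step 4: $\Lambda\Gamma\ell=\ell$.* Let $Z=\Gamma\ell$. The averages $\bar G_n=\sum_{v\in T_n}\mu(v)G_v$ decrease to a limit $\bar G_\infty$, by (10). For $m>n$, apply Lemma 4.1(ii) to $Z^m$, with $g=G$ on $T_m$. Summing over $T_n$ gives

$$\sum_{v\in T_n}\mu(v)G_v\Big(\frac{q(Z_v^m)}{\ell_v}-1\Big)\le\sum_{v\in T_n}\mu(v)(G_v-g_v)=\bar G_n-\bar G_m.$$

Letting $m\to\infty$, we get $\delta_n\le\bar G_n-\bar G_\infty\to0$. Now apply (22).

*Step 5: $\Gamma\Lambda Z=Z$.* Let $\ell=\Lambda Z$, so that $\delta_n\to0$ by (22). Apply Proposition 5.3 on the first $n$ levels to $Z$ and $Z^n$, with $\kappa=1$. By Lemma 6.1, $\Delta_v\le q_v-\ell_v+(4M+1)\ell_v^2$. Therefore

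$$\sum_{v\in T_n}\mu(v)G_v\frac{\Delta_v}{\ell_v}\le\delta_n+(4M+1)\sum_{v\in T_n}\frac{\mu(v)^2}{\Theta_v^2}\le\delta_n+\frac{4M+1}{1-\theta^2}\sum_{v\in T_n}R(v)\mu(v)^2 .$$

The last sum tends to 0, because (11) gives $\sum_{v\ne\rho}R(v)\mu(v)^2\le1/\ell_\rho$. In (20), let $n\to\infty$ and then $\gamma\to0$. We obtain $\mathbf E\psi(Z_\rho)=\mathbf E\psi((\Gamma\ell)_\rho)$ for all $\psi\in\Psi$, so the two laws agree. Thus $\Gamma$ is a bijection with inverse $\Lambda$.

*Step 6: order.* If $q(Z_v)\le q(Z_v')$ for all $v$, then $\ell=\Lambda Z\le\Lambda Z'=\ell'$. So $\pm\sqrt{\ell_v}$ precedes $\pm\sqrt{\ell'_v}$ in the convex order. For convex $\phi$, the function $(1+xy)\phi(x\oplus y)$ is convex in each variable, being the perspective of $\phi$ composed with an affine map. Hence (7) preserves the convex order. Passing to the limit in the definition of $\Gamma$ finishes the proof. $\square$

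## 7. Winners: Proof of Theorem 1.4

If $\mathscr R=\infty$, then $\lambda\equiv0$ and the tail is trivial by Theorem 1.1. So assume that $\mathscr R<\infty$. Every subtree is spherically symmetric, so it suffices to check the efficiency at the root. Write $S=S_\rho$, and let $S^{(n)}$ be the $n$th sum in (2), which is a positive multiple of $\sum_{v\in T_n}\sigma_v$.

We use two published inequalities. Theorem 1.4 of [5] states that, on a spherically symmetric tree,

$$\mathbf P(S^{(n)}=s\mid\sigma_\rho=1)\ge\mathbf P(S^{(n)}=s\mid\sigma_\rho=-1)\qquad\text{for all }s>0.$$

Testing against nonnegative continuous functions with compact support in $(0,\infty)$, and letting $n\to\infty$, shows that the odd function $m(s)=\mathbf E(\sigma_\rho\mid S=s)$ is nonnegative for $s>0$.

Lebowitz's inequality [11] states that, in a ferromagnet without external field,

$$\mathbf E\sigma_i\sigma_j\sigma_k\sigma_l\le\mathbf E\sigma_i\sigma_j\,\mathbf E\sigma_k\sigma_l+\mathbf E\sigma_i\sigma_k\,\mathbf E\sigma_j\sigma_l+\mathbf E\sigma_i\sigma_l\,\mathbf E\sigma_j\sigma_k.$$

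It shows that $S^{(n)}$ is bounded in $L^4$, and hence converges in $L^3$. With (12), it then gives $\mathbf E\sigma_\rho S^3\le3\,\mathbf E\sigma_\rho S\,\mathbf ES^2=3/\lambda_\rho$.

Let $\beta=\mathbf E[\sigma_\rho\operatorname{sgn}S]=\mathbf E|m(S)|$. For $r>0$ we have $|s|\le r+|s|^3/r^2$, so

$$1=\mathbf E\sigma_\rho S=\mathbf E\big[|m(S)|\,|S|\big]\le r\beta+\frac{\mathbf E\sigma_\rho S^3}{r^2}\le r\beta+\frac3{r^2\lambda_\rho}.$$

Taking $r^2=6/\lambda_\rho$ gives $\beta^2\ge\lambda_\rho/24$. By the Cauchy–Schwarz inequality, (3) holds with $\kappa=1/24$. The proof of Theorem 1.1 applies to any reports with a common efficiency, so the signs generate the tail. $\square$

## 8. Concluding remarks and unsolved problems

*Nearly noiseless edges.* The upper bound in (1) is used in Lemmas 4.2, 5.1 and 6.1, and our constants deteriorate rapidly as $\theta\to1$. Does Theorem 1.2 hold with constants that do not depend on $\theta$? We have made no attempt to find the best exponent $c$.

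*Winners on general trees.* The proof of Theorem 1.4 uses spherical symmetry to show that a positive vote favours a positive root. We do not know whether $\operatorname{sgn}S_v$ has efficiency bounded below on all trees satisfying (1). If it does, the winners generate the tail on all such trees.

*More colors.* The analogue of Theorem 1.1 fails for general channels. For symmetric channels with many colors, reconstruction can be possible below the Kesten–Stigum threshold [14], where the color counts carry no information on the root in the limit [16]. For which channels do the linear statistics generate the tail on every tree?

*Other graphs.* For the free Ising state on an arbitrary infinite graph, consider the $L^2$ limits of linear combinations of spins whose supports recede to infinity. Do they always generate the tail field?

## REFERENCES

[1] ABBE, E. and BOIX-ADSERÀ, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.* **30** 1066–1090.

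[2] ABBE, E., CORNACCHIA, E., GU, Y. and POLYANSKIY, Y. (2021). Stochastic block model entropy and broadcasting on trees with survey. In *Proc. 34th Conference on Learning Theory*.

[3] BERGER, N., KENYON, C., MOSSEL, E. and PERES, Y. (2005). Glauber dynamics on trees and hyperbolic graphs. *Probab. Theory Related Fields* **131** 311–340.

[4] BLEHER, P. M., RUIZ, J. and ZAGREBNOV, V. A. (1995). On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice. *J. Statist. Phys.* **79** 473–482.

[5] EVANS, W., KENYON, C., PERES, Y. and SCHULMAN, L. J. (2000). Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* **10** 410–433.

[6] GANDOLFO, D., MAES, C., RUIZ, J. and SHLOSMAN, S. (2020). Glassy states: the free Ising model on a tree. *J. Stat. Phys.* **180** 227–237.

[7] GU, Y., ROOZBEHANI, H. and POLYANSKIY, Y. (2020). Broadcasting on trees near criticality. In *Proc. IEEE International Symposium on Information Theory*.

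[8] HIGUCHI, Y. (1977). Remarks on the limiting Gibbs states on a $(d+1)$-tree. *Publ. RIMS Kyoto Univ.* **13** 335–348.

[9] JANSON, S. and MOSSEL, E. (2004). Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.* **32** 2630–2649.

[10] KESTEN, H. and STIGUM, B. P. (1966). Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.* **37** 1463–1481.

[11] LEBOWITZ, J. L. (1974). GHS and other inequalities. *Comm. Math. Phys.* **35** 87–92.

[12] LYONS, R. (1992). Random walks, capacity and percolation on trees. *Ann. Probab.* **20** 2043–2088.

[13] LYONS, R. and PERES, Y. (2016). *Probability on Trees and Networks*. Cambridge Univ. Press.

[14] MOSSEL, E. (2001). Reconstruction on trees: beating the second eigenvalue. *Ann. Appl. Probab.* **11** 285–300.

[15] MOSSEL, E., NEEMAN, J. and SLY, A. (2016). Belief propagation, robust reconstruction and optimal recovery of block models. *Ann. Appl. Probab.* **26** 2211–2256.

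[16] MOSSEL, E. and PERES, Y. (2003). Information flow on trees. *Ann. Appl. Probab.* **13** 817–844.

[17] MSELATI, B. (2004). Classification and probabilistic representation of the positive solutions of a semilinear elliptic equation. *Mem. Amer. Math. Soc.* **168**, no. 798.

[18] PEMANTLE, R. and PERES, Y. (2010). The critical Ising model on trees, concave recursions and nonlinear capacity. *Ann. Probab.* **38** 184–206.

[19] POLYANSKIY, Y. and WU, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.* **2** 1–24.

[20] YU, Q. and POLYANSKIY, Y. (2024). Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. *IEEE Trans. Inform. Theory* **70**. arXiv:2211.15242.
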